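# Unforced Errors in Multi-Player Bandits with Adversarial Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player bandits with adversarial collisions, attackers do two kinds of damage. They destroy the pulls they hit, and they confuse the defenders into wasting pulls that no attacker touches. We call the latter *unforced errors*, and ask how many of them an attack of cost $C$ must cause.

Defenders that can distinguish attackers from each other make $O(\log T)$ unforced errors, whatever $C$ is. Without this feedback, every deterministic algorithm makes $\Omega(C)$. For randomized defenders that know their ranks but not their number, we show that the optimal rate is $\tilde\Theta(\sqrt C)$. A polynomial lower bound persists when their number is known. The two standard feedback models are therefore provably different. Our algorithm YIELD has regret $\mu^*C+\tilde O(1+\sqrt C)$, where $\mu^*$ is the optimal reward of one round, and the coefficient $\mu^*$ cannot be improved.

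## 1 Introduction

In a decentralized multi-player bandit, $N$ cooperating players (the defenders) share $K$ arms, and players that pull the same arm earn nothing. Mahesh, Rangi, Xu and Tran-Thanh (2022) added $M$ attackers who collide on purpose. They measured regret against the attack cost $C$, the number of rounds in which some attacker hits some defender.

Their work treats two feedback models. Under *distinguishable* sensing a defender learns whether a collision involved an attacker, another defender, or both. Under *non-distinguishable* sensing it learns only that a collision occurred. They give one algorithm for each model, but a single lower bound for both. This leaves open whether the extra feedback is worth anything.

The order of the regret in $C$ cannot settle this, because the hits alone cost $\Omega(C)$ in both models. We therefore set the hits aside. A pull is an *unforced error* if no attacker hits it and it is nevertheless wasted, on a suboptimal arm or in a collision with another defender. A single player who repeats every jammed pull makes no more unforced errors under attack than without it. We ask whether a team can do the same. Table 1 gives the answer.

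| Feedback model | Defenders | Know $N$? | Unforced errors | Reference |
|---|---|---|---|---|
| Distinguishable | deterministic (RELAY) | no | $O(\log T)$ | Theorem 2 |
| Non-distinguishable | any deterministic | yes | $\Omega(C)$ | Proposition 1 |
| Non-distinguishable | randomized (YIELD) | no | $\tilde O(1+\sqrt C)$ | Theorem 1 |
| Non-distinguishable | any | no | $\Omega(\sqrt C)$ | Theorem 3 |
| Non-distinguishable | any | yes | $\Omega(C^{1/10}/\log C)$ | Theorem 4 |

*Table 1: Summary of contributions. Dependence on $K$ and the gap $\Delta$ is suppressed.*

### 1.1 Related work

The closest work is Mahesh et al. (2022). For their deterministic algorithm RESYNC, which is given $N$ and the ranks, they state a regret bound of $O(CN^2+CK\log(K^2T)/\Delta^2)$. For RESYNC2, under distinguishable sensing, the bound is $O(CK+K\log(K^2T)/\Delta^2)$. Both algorithms can discard an epoch because of one hit. The authors ask whether knowledge of $N$ can be removed under non-distinguishable sensing.

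The two feedback models come from Sawant et al. (2018), who study jammers with a prescribed strategy. Magesh and Veeravalli (2025) allow player-dependent means and obtain regret $O(\log^{1+\delta}T+W)$ for $W$ attacked rounds, using a side channel that cannot be attacked.

In radio networks, Gilbert, Guerraoui and Newport (2009) study the disruption caused per unit of jamming. King et al. (2012) deliver a message with energy sublinear in the jammer's. These works share our interest in amplification, but involve no learning.

We borrow several ideas:

- Sending rank $j$ to the $j$-th best arm is standard (Gai and Krishnamachari, 2011).
- Our attackers simulate honest players, as in the scenario arguments of Fischer, Lynch and Merritt (1986) and the symmetrization of arbitrarily varying channels (Csiszár and Narayan, 1988).
- The last step of Theorem 4 is a discrete form of the topological obstruction of Bubeck and Budzinski (2020). Their lower bound concerns a model in which collisions carry no information. Here collisions are observed, so the attackers have to suppress communication themselves.

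### 1.2 Contributions

- We show that deterministic defenders make $\Omega(C)$ unforced errors under non-distinguishable sensing, while distinguishable sensing removes the dependence on $C$ entirely.
- We propose YIELD, which makes $\tilde O(1+\sqrt C)$ unforced errors without knowing $N$, $M$ or $C$. The coefficient of $C$ in its regret is $\min(\mu^*,5M)\le N$, with no dependence on $K$, $T$ or $\Delta$.
- We prove that $\sqrt C$ is optimal when $N$ is unknown.
- We prove that no algorithm is polylogarithmic even when $N$ and the ranks are known.

Proofs are in Appendix A.

## 2 Preliminaries

There are $K\ge2$ arms. Arm $k$ has i.i.d. rewards in $[0,1]$ with mean $\mu_k$, and $\mu_{(1)}>\dots>\mu_{(K)}$ are the sorted means. There are $N\le K$ defenders. The $N$ best arms are *optimal*, and $\mu^*=\sum_{j\le N}\mu_{(j)}$.

In round $t\le T$ every defender pulls an arm, and the attackers jam a set $J_t$ of at most $M$ arms. A defender suffers a *collision* if its arm is jammed or is pulled by another defender. Otherwise it collects the reward. Under non-distinguishable sensing it observes its reward and whether it suffered a collision. Under distinguishable sensing it also observes, separately, whether another defender pulled its arm and whether the arm was jammed.

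Defenders may use private randomness. Attackers are *adaptive*: they know the instance, the algorithm, and all past pulls and feedback. We call them *reactive* if they also see the pulls of the current round.

**Assumption 1.** The defenders have ranks $1,\dots,N$. Each knows its own rank, $K$, $T$, and a number $\Delta\in(0,1]$ such that $\mu_{(j)}-\mu_{(j+1)}\ge\Delta$ for all $j\le\min(N,K-1)$.

Compared with the assumptions of RESYNC, we drop knowledge of $N$. In exchange, $\Delta$ bounds each of the first $N$ gaps and not only the $N$-th.

A *hit* is a pull of a jammed arm. An *unforced error* is a pull of an unjammed arm that is suboptimal or is also pulled by another defender. Let $H$ and $U$ count hits and unforced errors, and let $C$ count the rounds containing a hit. Every remaining pull collects an optimal arm.

The regret $R_T$ is $T\mu^*$ minus the sum of the means of all collision-free pulls. A round costs at most $\mu^*$, and at most its number of hits and unforced errors. Hence
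$$R_T\le\min(\mu^*C,\;H)+U. \tag{1}$$
If $K$ attackers jam all arms for $C$ rounds, every algorithm has $R_T\ge\mu^*C$. So an algorithm with $U=o(C)$ has the best possible coefficient of $C$.

All our lower bounds use deterministic rewards whose gaps are at least $\Delta=1/(4K)$. An attack has *budget* $C_0\le T$ if it jams nothing after round $C_0$, so that $C\le C_0$.

## 3 Limits of Deterministic Algorithms

An attacker that can predict the defenders need not jam an arm on which two of them are about to meet. Under non-distinguishable sensing, they cannot tell that it stayed away.

**Proposition 1.** *Let $2\le N<K$, with non-distinguishable sensing. For every deterministic algorithm, even one given $N$, there are an instance and $N$ adaptive attackers with budget $C_0$ such that $\mathbb E U\ge C_0/(4K^2)$. Against reactive attackers, the same holds for every randomized algorithm.*

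This applies to RESYNC and to any deterministic refinement of its restart rule.

## 4 The YIELD Algorithm

This section concerns non-distinguishable sensing.

### 4.1 Description of YIELD

Suppose that all arms but one have been learned, and the attackers keep jamming the last. That arm may be optimal, so some defender should pull it almost always. The others must learn about it too, so this defender should occasionally step aside. Stepping aside with probability $\epsilon$ costs about $\epsilon C$ errors while the attack lasts. Learning then costs about $1/\epsilon$ errors per sample. YIELD achieves this balance for all patterns of jamming by three devices.

**A common clock.** Let $p^j(k)$ be the probability that defender $j$ pulls arm $k$. If $k$ is unjammed, $j$ gets a collision-free pull of it with probability $p^j(k)\prod_{i\ne j}(1-p^i(k))$. Defender $j$ counts such a pull with weight $(1-p^j(k))/p^j(k)$. The expected count is then $\prod_i(1-p^i(k))$, *which does not depend on $j$*. The defenders thus nearly agree on how far each arm has been explored, without sending any message.

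**Smooth targets.** Each arm has an optimistic index that descends to its mean as its clock advances. Defender $j$ aims for the $j$-th largest index. The indices are slightly perturbed, so that close clocks give close strategies.

**Gradual handover.** When an explored arm passes from one defender to the next, they pull it with probabilities about $\epsilon^{s}$ and $\epsilon^{1-s}$, where $s$ moves from $0$ to $1$. They collide on it with probability about $\epsilon$ throughout.

Fix $\rho\in(0,1/4]$ and set
$$\alpha=\frac{\rho\Delta}{8K^2},\qquad n=\Big\lceil\frac{13\log(4K^2T)}{\alpha^2}\Big\rceil,\qquad L=2K^2n,\qquad \epsilon_t=(1+t/L)^{-1/2}.$$
We write $\mathcal U(S)$ for the uniform distribution on $S$. Ties are broken by arm number.

> **Algorithm 1: YIELD** (defender $j$)
>
> Initialize $z_k=0$ and $\hat\mu_k=0$ for all $k$. In round $t$:
>
> 1. Let $\mathcal A=\{k:z_k<3\}$ be the *active* arms. If this set is empty, let $k^*$ be the arm with the $j$-th largest $\hat\mu$. In that case, *commit* to pulling $k^*$ forever if $z_{k^*}\ge4$, and otherwise set $\mathcal A=\{k^*\}$.
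> 2. Let $v_k=\max(\hat\mu_k,2-z_k)$. Let $m(k)$ be the probability that $k$ has the $j$-th largest value after independent uniform variables on $[0,\Delta/8]$ are added to $v_1,\dots,v_K$.
> 3. Let $r(k)=\min\big(m(k),\epsilon_t^{1-m(k)}\big)$ for $k\notin\mathcal A$, and $r(k)=m(k)$ for $k\in\mathcal A$. Add the missing mass to the active arm with the largest $m(k)$.
> 4. Pull an arm $k$ drawn from $p=\big(1-\frac1{2K}-\frac{\epsilon_t}2\big)r+\frac1{2K}\,\mathcal U(\mathcal A)+\frac{\epsilon_t}2\,\mathcal U([K])$.
> 5. If $k\in\mathcal A$ and there is no collision, add $\frac{1-p(k)}{p(k)L}$ to $z_k$ and store the reward. When the $n$-th reward of $k$ is stored, set $\hat\mu_k$ permanently to the average.

### 4.2 Analysis of the YIELD Algorithm

**Theorem 1.** *Let $\Lambda=\log(KT)/(\rho\Delta)^2$. Under Assumption 1, against any $M$ adaptive attackers, YIELD satisfies*
$$\mathbb E U\le K^{O(1)}\,\Lambda\,\big(1+\mathbb E C/\Lambda\big)^{(1+\rho)/2},\qquad \mathbb E R_T\le\min(\mu^*,5M)\,\mathbb E C+\mathbb E U+N .$$

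For $T\ge e^4$, the choice $\rho=1/\log T$ gives $\mathbb E U\le K^{O(1)}(\Lambda+\sqrt{\Lambda\,\mathbb E C})$ with $\Lambda\le\log^3(KT)/\Delta^2$. A constant $\rho$ gives $O(\log T)$ regret in the absence of attacks, with the same coefficient of $C$.

The proof rests on four lemmas. A superscript $j$ marks the variables of defender $j$. A committed defender has no active arms, and its $m^j,r^j,p^j$ are the point mass on its arm. An arm is *live* if it is active for some defender. At the start of round $t$, define the common clock and the common index by
$$\bar z_k=\frac1L\sum_{s<t}\mathbf 1(k\notin J_s)\prod_{j}\big(1-p^j_s(k)\big),\qquad \bar v_k=\max(\mu_k,2-\bar z_k).$$
Let $y_k^j$ be the same sum as $\bar z_k$, restricted to the rounds in which $k$ was active for $j$.

Call round $t$ *good* if the following holds for all $j,k$ at the start of every round up to $t$: $|z_k^j-y_k^j|\le\alpha$, and $|\hat\mu^j_k-\mu_k|\le\alpha$ whenever $\hat\mu_k^j$ has been set.

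**Lemma 1.** *With probability at least $1-1/T$, all rounds are good. In a good round:*

1. *$|v_k^j-\bar v_k|\le\alpha$ for all $j,k$, and $\bar v_k=\mu_k$ if $k$ is inactive for some defender.*
2. *A committed defender $j$ is on the $j$-th best arm, and that arm is not live.*

Agreement on the indices prevents the defenders from crowding onto one arm.

**Lemma 2.** *In a good round, every arm $k$ has $\sum_jm^j(k)\le1+\rho$ and $\sum_jp^j(k)\le7/2$. Each $j$ has at most one inactive arm $x$ with $m^j(x)>0$, and such an arm is optimal.*

The last two lemmas are the two sides of the balance. Leaving a live arm unjammed advances its clock, and the other arms cause few errors.

**Lemma 3.** *In a good round, every live arm $k$ has $\prod_j(1-p^j(k))\ge e^{-11}(4K)^{-3}\epsilon_t^{1+\rho}$.*

**Lemma 4.** *In a good round, the expected number of unforced errors on arms that are not live is at most $3K^3\epsilon_t^{1-\rho}$.*

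## 5 The RELAY Algorithm

Under distinguishable sensing, attackers can neither forge nor hide a collision between defenders. Mahesh et al. (2022) observed that this makes the collision-based messages of Boursier and Perchet (2019) reliable. RELAY uses such messages to run an optimistic algorithm that never restarts.

**Communication.** Each defender has its own *seat*, initially the arm equal to its rank. Time is divided into slots of $K$ rounds, each owned by one rank. All other defenders pull their seats. The owner sends 1 by pulling arms $1,\dots,K$ in turn, and sends 0 by pulling its seat. The others read 1 exactly when they collide with a defender.

**Initialization.** For $j=1,\dots,K$, defender $j$ sends 1 in slot $j$ if it exists. All defenders thereby learn $N$. Every arm gets index 2.

**Exploration and exploitation.** The defenders own slots in cyclic order. The owner sends 1 if its seat has index 2 and it has collected $n'=\lceil32\log(2KT)/\Delta^2\rceil$ collision-free rewards from that arm since taking it. It then uses $O(\log(2/\Delta))$ extra slots to report the average of the first $n'$ such rewards, to precision $\Delta/8$. This value becomes the index of the arm. If the arm drops out of the $N$ largest indices, the owner moves to the arm that replaces it.

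### 5.1 Analysis of the RELAY Algorithm

**Theorem 2.** *Under Assumption 1 and distinguishable sensing, against any reactive attackers, RELAY satisfies*
$$\mathbb E U=O\Big(\frac{K\log(KT)}{\Delta^2}+NK^2\log\frac2\Delta\Big).$$

## 6 Lower Bounds

We return to non-distinguishable sensing. Both theorems below allow arbitrary randomized algorithms, including those that communicate through collisions. The first matches Theorem 1.

**Theorem 3.** *Let $2\le N_0<K$ and $C_0\ge(32K)^2$. For every algorithm that is not given $N$, there are $N\in\{1,N_0\}$, an instance and $K$ adaptive attackers with budget $C_0$ such that $\mathbb E U=\Omega(\sqrt{C_0}/K)$.*

Defender 1 cannot rule out being alone, so it must stay on an arm that may be the best. If it rarely leaves that arm, there are long stretches in which the others cannot sample it. During one such stretch, the attackers let defender 1 find out that the arm is in fact the worst. Defender 1 must then move to an arm held by another defender, who has no way to verify that it should leave.

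The second theorem shows that ignorance of $N$ is not the only obstacle.

**Theorem 4.** *Fix $2\le N<K$ and let $C_0$ be sufficiently large. For every algorithm, even one given $N$, there are an instance and $K$ adaptive attackers with budget $C_0$ such that $\mathbb E U=\Omega_K(C_0^{1/10}/\log C_0)$.*

Taking $C_0=T$, the worst-case number of unforced errors is $O(\log T)$ under distinguishable sensing and $T^{\Omega(1)}$ without it.

## 7 Discussion

Knowing the source of a collision does not change the optimal worst-case coefficient of $C$ in the regret, which is $\mu^*$ in both models. It does determine whether a longer attack can cause more damage beyond its hits.

Three limitations remain. First, when $N$ is known we only place the exponent between $1/10$ and $1/2$. Second, our lower bounds concern $U$ and not $R_T-\mu^*C$, and Theorems 3 and 4 use $K$ attackers who see the whole past. A single attacker may be weaker. Third, YIELD needs $\Delta$, and its lower-order term contains a large power of $K$ that we have not tried to reduce.

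## Appendix A: Proofs

### A.1 Proof of Proposition 1

Adaptive attackers can compute the pulls of a deterministic algorithm, so it suffices to treat reactive attackers.

Let $A^\emptyset$ be a copy of defender 1, and $B^\emptyset$ a copy of defenders $2,\dots,N$, that are told "collision" in every round. Choose arms $h,y$ such that, in at least $C_0/K^2$ of the first $C_0$ rounds in expectation, $A^\emptyset$ pulls $h$ and defender 2 of $B^\emptyset$ pulls $y$. Call these rounds *marked*.

If $h=y$, the attackers jam every arm pulled by exactly one defender. All defenders see only collisions, and every marked round contains an unforced error.

Suppose $h\ne y$. Give the arms other than $y$ the means $1/K,\dots,(K-1)/K$, with $h$ the $N$-th best among them. Complete this to two instances by $\mu_y=0$ and $\mu'_y=1$. Arm $h$ is optimal under $\mu$ but not under $\mu'$.

Add a copy $A$ of defender 1 that is told "collision" whenever it pulls $y$. Add copies $B,B'$ of the other defenders, with rewards from $\mu$ and $\mu'$ respectively. Consider the four pairs
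$$(A,B;\mu),\qquad(A,B';\mu'),\qquad(A^\emptyset,B;\mu),\qquad(A,B^\emptyset;\mu).$$
Besides the collisions already prescribed, a simulated defender suffers a collision exactly when it shares an arm with a member of its own copy or of a copy paired with it.

Reactive attackers can make any one pair the real game. They simulate the other copies, and jam each arm pulled by exactly one real defender that is due a collision.

Suppose none of the four games has an unforced error in some marked round. Then no two defenders of any pair share an arm. So $B$ avoids $h$, $A$ avoids $y$, and nothing is jammed in the first two games. Both games must therefore play optimal assignments. The first forces $A$ to pull $h$, which is an error in the second. This contradiction shows that one of the four games has $\mathbb E U\ge C_0/(4K^2)$. ∎

### A.2 Analysis of YIELD

We use Freedman's inequality (1975). A martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches absolute value $a$ with probability at most $2\exp(-a^2/(2V+2ab/3))$.

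Conditional statements about round $t$ are given the past and $J_t$. Under this conditioning the pulls are independent.

**Proof of Lemma 1.** An active arm has $p^j(k)\ge1/(2K^2)$. So the increments of $Lz_k^j$ lie in $[0,b]$ with $b=2K^2$, and those of $z_k^j$ are at most $1/n$. By the identity in Section 4.1, $L(z_k^j-y_k^j)$ is a martingale. Its conditional variance in a round is at most $b$ times the increment of $Ly_k^j$.

Stop it once $y_k^j>5$. Freedman's inequality with $V=6bL$ and $a=\alpha L$ bounds the failure probability by $2e^{-\alpha^2n/13}\le1/(2K^2T)$. Since $z_k^j\le4+1/n$ always, the stopping never occurs outside this failure event. Hoeffding's inequality gives the same failure bound for $\hat\mu_k^j$. A union bound over $j,k$ proves the first claim.

Now consider a good round. If $z_k^j<3$, then $k$ has always been active for $j$, so $y_k^j=\bar z_k$ and $|z_k^j-\bar z_k|\le\alpha$. If moreover $\hat\mu_k^j$ is not yet set, then $z_k^j<1$, so $v^j_k=2-z_k^j=\max(\mu_k,2-z_k^j)$. Whether or not it is set, $|v_k^j-\bar v_k|\le\alpha$.

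If $z_k^j\ge3$, then $\bar z_k\ge y_k^j\ge3-\alpha$. So $\bar v_k=\mu_k$ and $v_k^j=\hat\mu_k^j$. This proves part 1.

Since $2\alpha<\Delta$, the arm $k^*$ of defender $j$ is the $j$-th best arm. In particular, different defenders have different arms $k^*$. If $j$ has committed to $k$, then $\bar z_k\ge4-\alpha$, so no defender $i$ has $z^i_k<3$. Hence $k$ is not live. ∎

**Proof of Lemma 2.** Let $\bar m^j$ be computed as in step 2 from $\bar v$. Then $\sum_j\bar m^j(k)\le1$. By Lemma 1, the perturbed versions of $v^j$ and $\bar v$ are within total variation distance $8K\alpha/\Delta=\rho/K$. For committed $j$, step 2 would return the point mass on its arm, so this comparison covers all $j$. Thus $\sum_jm^j(k)\le1+\rho$.

Call $x$ a *candidate* of $j$ if $m^j(x)>0$. The value $v^j_x$ of a candidate is within $\Delta/8$ of the $j$-th largest entry of $v^j$. So any two candidates $x,x'$ of $j$ satisfy
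$$|\bar v_x-\bar v_{x'}|\le\Delta/4+2\alpha<\Delta/2. \tag{2}$$

If $x$ is inactive for $j$ and suboptimal, then every optimal $k$ has $v_k^j\ge\mu_k-\alpha>v_x^j+\Delta/8$. As $j\le N$, the arm $x$ is not a candidate. Inactive candidates are therefore optimal. Optimal means are at least $\Delta$ apart, so by (2) each $j$ has at most one inactive candidate.

Fix $k$. If $r^j(k)>m^j(k)$, then $j$ has an inactive candidate $x$ with $m^j(x)<1$. In that case $k$ is also a candidate, and $r^j(k)\le m^j(k)+m^j(x)$. By (2), $x$ is the unique optimal arm with $|\mu_x-\bar v_k|<\Delta/2$, so it is the same arm for all such $j$. Hence $\sum_jr^j(k)\le2(1+\rho)\le5/2$. Each of the two uniform terms in step 4 adds at most $1/2$ to $\sum_jp^j(k)$. ∎

**Proof of Lemma 3.** Write $\epsilon=\epsilon_t$. We claim that every $j$ satisfies
$$1-p^j(k)\ge\epsilon^{m^j(k)}/(4K). \tag{3}$$
A committed defender has $p^j(k)=0$ by Lemma 1. If $j$ has an active arm other than $k$, the term $\mathcal U(\mathcal A)$ gives $1-p^j(k)\ge1/(4K)$.

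Suppose $\mathcal A^j=\{k\}$ and let $a=1-m^j(k)$. By Lemma 2 the mass $a$ lies on a single inactive arm, so
$$1-p^j(k)\ge\tfrac14\min(a,\epsilon^{1-a})+\tfrac14\epsilon .$$
The weighted AM–GM inequality gives $\epsilon^{1-a}\le a+\epsilon$. The right side above is thus at least $\epsilon^{1-a}/4$, which proves (3).

Since $\sum_jp^j(k)\le7/2$, at most three defenders have $p^j(k)>0.9$. By (3) and Lemma 2, their factors multiply to at least $(4K)^{-3}\epsilon^{1+\rho}$. For the others use $1-p\ge e^{-3p}$ on $[0,0.9]$, which gives a product of at least $e^{-11}$. ∎

**Proof of Lemma 4.** Let $x$ be inactive for everyone. Then $p^j(x)\le r^j(x)+\epsilon/(2K)$ and $r^j(x)\le\epsilon^{1-m^j(x)}$. For $i\ne j$, Lemma 2 gives
$$p^i(x)p^j(x)\le\epsilon^{2-m^i(x)-m^j(x)}+\epsilon/K\le2\epsilon^{1-\rho}.$$
If $x$ is suboptimal, then $r^j(x)=0$ for all $j$, so $\sum_jp^j(x)\le\epsilon$. Summing over ordered pairs and arms proves the lemma. ∎

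**Proof of Theorem 1.** The good rounds in which some defender is uncommitted form an initial segment $1,\dots,\tau$. Later good rounds contain no unforced errors. Rounds that are not good contribute at most $N$ to $\mathbb E U$.

Let $F$ count the rounds $t\le\tau$ in which some live arm is unjammed, and let $Y=1+\tau/L$. By Lemma 3, each such round increases some $y_k^j$ by at least $e^{-11}(4K)^{-3}\epsilon_\tau^{1+\rho}/L$. In a good round, $y_k^j$ can increase only while it is below $4+\alpha$, so it stays below 5. Hence, for an absolute constant $c_1$,
$$F\le c_1K^5L\,Y^{(1+\rho)/2}.$$

In any other round $t\le\tau$, some uncommitted defender has all its active arms jammed. That round contains a hit with probability at least $1/(2K)$. Therefore $\mathbb E\tau\le\mathbb E F+2K\,\mathbb E C$, and Jensen's inequality gives
$$\mathbb E Y\le1+2K\,\mathbb E C/L+c_1K^5(\mathbb E Y)^{5/8}.$$
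It follows that $\mathbb E Y\le K^{O(1)}(1+\mathbb E C/L)$.

There are at most $NF$ unforced errors on live arms up to round $\tau$. For the other arms, use Lemma 4 and $\sum_{t\le\tau}\epsilon_t^{1-\rho}\le2LY^{(1+\rho)/2}$. Together,
$$\mathbb E U\le(c_1NK^5+6K^3)\,L\,(\mathbb E Y)^{(1+\rho)/2}+N .$$
Since $\Lambda\le L=O(K^6\Lambda)$, this proves the first bound.

For the second, consider a jammed arm $k$ in a good round. It receives $\lambda=\sum_jp^j(k)\le7/2$ hits in expectation. The round contains a hit with probability at least $1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge\lambda/5$. Summing over the at most $M$ jammed arms gives $\mathbb E H\le5M\,\mathbb E C+N$. Now apply (1). ∎

### A.3 Proof of Theorem 2

By induction, seats are distinct, every bit is read correctly, and all defenders hold the same indices. The seats are always the $N$ arms of largest index, because a report lowers only the index of the reporter's seat.

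By Hoeffding's inequality, with probability at least $1-1/T$ every reported index is within $\Delta/4$ of the mean. On this event a reported suboptimal arm has a lower index than every optimal arm, so it is never a seat again.

Initialization and the at most $K$ reports occupy $O(K\log(2/\Delta))$ slots, each containing $NK$ pulls. In every other slot all defenders pull their seats. An unforced error is then a collision-free pull of an unreported seat, and each arm has at most $n'+NK$ of these. The failure event adds at most $N$ to $\mathbb E U$. ∎

### A.4 The Ghost Game

Both remaining proofs run many copies of the defenders in one simulation, and then compare it with real games.

**Ghosts.** A *ghost* of type A is a copy of defender 1. A ghost of type B is a copy of the team of all other defenders. The *state* is the record of all past pulls, feedback and auxiliary choices. Given the state, each simulated defender draws its next arm from the law that the algorithm induces on its own history. We may describe real defenders in the same way, since their private randomness is independent.

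For a ghost $u$, let $p_u(x)$ be the probability that $u$ is *on* $x$, meaning that some member pulls $x$. Let $q_u(x)=1-p_u(x)$.

A ghost game is specified by numbers $s_u(x)\in[0,1]$ that depend on the state. A round runs as follows.

1. Draw $x$ uniformly from $[K]$, and $\xi_A,\xi_B$ uniformly from $[0,1]$, all independently.
2. A ghost $u$ of type A draws its action conditioned on being on $x$ if $\xi_A>q_u(x)$, and conditioned on being off $x$ otherwise. It is *clear* if it is on $x$ and $\xi_B\le s_u(x)$. Type B is symmetric, with $\xi_A$ and $\xi_B$ exchanged.
3. If a clear ghost has exactly one member on $x$, that member receives the reward of $x$ in the ghost's instance. Everyone else is told "collision".

Let $P$ denote the law of this game over at most $C_0$ rounds.

**Worlds.** A *world* $e$ consists of one ghost of each type, an instance, and state-dependent numbers $o_e(x)\in[0,1]$. The instance must agree with each ghost's rewards on every arm where that ghost can be clear. In a *solo* world $N=1$ and there is no ghost of type B; formally that ghost has $p\equiv0$.

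Each world defines a real game, with law $Q_e$, in which its ghosts are the real defenders. The attackers draw $x$, jam all other arms, and leave $x$ unjammed with probability $o_e(x)$. A real ghost is clear if it is on $x$, the other is not, and $x$ is unjammed.

After the round, the attackers update the remaining ghosts. They use the conditional law under $P$ given $x$ and the pulls and clear bits of the real ghosts, or an arbitrary rule if that outcome has probability zero. These attackers are adaptive and have budget $C_0$.

Let $\mathrm{err}_e(x)$ be the probability that two real defenders pull $x$, or that $x$ is suboptimal and one does. Set
$$w_e=\frac1K\sum_xo_e(x)\,\mathrm{err}_e(x),\qquad W_e=\sum_tw_{e,t}.$$
Then $\mathbb E_{Q_e}W_e\le\mathbb E_{Q_e}U$. We write $U^*=\max_e\mathbb E_{Q_e}U$.

Let $h_e^2=\sum(\sqrt P-\sqrt{Q_e})^2$ compare the two laws of the next state. It is the average over $x$ of $h_e^2(x)$, the same quantity for the pulls and clear bits of the real ghosts given $x$.

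**Lemma 5.** *Let $u,v$ be the ghosts of $e$ in either order. Fix $x$, omit it from the notation, and let $o=o_e(x)$. Then*
$$h_e^2(x)\le2p_u|s_u-oq_v|+2p_v|s_v-oq_u|. \tag{4}$$
*If $s_u=oq_v$ and $s_v=o'q_u$ with $o,o'\in(0,1/2]$, then*
$$h_e^2(x)\le2p_v(o-o')^2/o. \tag{5}$$

*Proof.* The real law is the ghost law with $s_u=oq_v$ and $s_v=oq_u$. Couple the two through $\xi_A,\xi_B$ and use $h^2\le2\,\mathrm{TV}$ to get (4). In (5), the laws differ only when $v$ is on $x$ and $u$ is not. There they differ in one bit, which has mean $o'$ or $o$. ∎

The next lemma is a form of Hellinger subadditivity (compare Jayram, 2009). We include a direct proof.

**Lemma 6.** *Let $\tau$ be a stopping time, and let $f\in[0,1]$ be determined by the state at the start of round $\tau$. Then*
$$\mathbb E_Pf\le2\,\mathbb E_{Q_e}f+6\,\mathbb E_P\sum_{t<\tau}h_{e,t}^2. \tag{6}$$
*In particular, if always $h_e^2\le\kappa w_e+\beta$, and $R=1/(12\kappa)$, then*
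$$\mathbb E_P\min(W_e,R)\le4U^*+12R\beta C_0. \tag{7}$$

*Proof.* Let $Z_t$ be the expectation of $f$ when $Q_e$ is run from the state at round $t$. For $t<\tau$, condition on that state and put $D=Z_{t+1}-Z_t$, $\sigma^2=\mathbb E_PD^2$ and $h=h_{e,t}$.

We have $\mathbb E_{Q_e}D=0$ and $|D|\le1$. Writing $d=\sqrt P-\sqrt{Q_e}$, so that $P-Q_e=2d\sqrt P-d^2$, Cauchy–Schwarz gives $\mathbb E_PD\le2h\sigma+h^2$. For $\phi(z)=2z-z^2$ it follows that
$$\mathbb E_P[\phi(Z_{t+1})-\phi(Z_t)]=2(1-Z_t)\,\mathbb E_PD-\sigma^2\le4h\sigma+2h^2-\sigma^2\le6h^2.$$
Summing over $t<\tau$ and using $z\le\phi(z)\le2z$ gives (6).

For (7), take $f=\min(W_e,R)/R$. Let $\tau$ be the first $t$ with $\sum_{s\le t}w_{e,s}\ge R$, or the end of the game. Since $w_{e,t}$ is known at the start of round $t$, (6) applies. Moreover $\sum_{t<\tau}h_{e,t}^2\le f/12+\beta C_0$. Rearranging gives (7). ∎

### A.5 Proof of Theorem 3

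Let $\mu_x=1-x/K$ for $x<K$. Complete this to instances $\mu^+$ and $\mu^-$ by $\mu^+_K=1$ and $\mu^-_K=0$. Let $\ell=\lfloor\sqrt{C_0}\rfloor\ge32K$ and $\delta=2/\ell$. The game has $\ell$ blocks of $\ell$ rounds.

**Ghosts.** There are three permanent ghosts $A^+$, $A^0$ and $B$, with rewards from $\mu^+$. The team $B$ has $N_0-1$ members. At the start of each block a fair coin is tossed. On heads, a ghost $A^-$ with rewards from $\mu^-$ exists for that block, starting from a copy of the history of $A^0$.

We index the existing ghosts of type A by $a\in\{+,0,-\}$. A round is *calm* if $q_+(K)\le\delta$. Define:

- For $x<K$: $s_B(x)=\min_aq_a(x)$ and $o_a(x)=s_B(x)/q_a(x)$, with $0/0=1$.
- For $x=K$: $s_B(K)=o_0(K)=0$ and $o_+(K)=o_-(K)=\mathbf 1(\text{calm})$.
- For all $x$: $s_a(x)=o_a(x)q_B(x)$.

The ghosts $A^0$ and $B$ are never clear on arm $K$, so their histories fit both instances.

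**Worlds.** Each $A^a$ has a team world with $B$, in which $o_e=o_a$, and a solo world, in which $o_e=s_a$. The algorithm is not given $N$, so the same ghost serves in both.

The four worlds of $A^+$ and $A^0$ use $\mu^+$; we call them *main*. Each block also has two *minus* worlds, which use $\mu^-$. In these, defender 1 is $A^0$ before the block and $A^-$ during it, if $A^-$ exists. Let $w$ and $w^-$ be the sums of $w_e$ over the main worlds and the current minus worlds. Let $W=\sum_tw_t$.

A *clash* is a calm round in which $x=K$ and $B$ is on $K$. Its conditional probability is $g=\mathbf 1(\text{calm})\,p_B(K)/K$. The team world of $A^+$ has $w_e\ge g/2$.

By (4), $h_e^2=0$ except in two cases. The team world of $A^+$ has $h_e^2\le2\delta g\le4\delta w_e$. The team world of $A^-$ has $h_e^2\le2g\le4w$ during its block. Applying (7) to the main worlds, with $\kappa=4\delta$ and $R=\ell/96\ge1$, gives
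$$\mathbb E_P\min(W,R)\le16U^*. \tag{8}$$

**Lemma 7.** *In a tails block, $w\ge q_+(K)/K$. In a calm round of a heads block, $w+w^-\ge1/(4K)$.*

*Proof.* Let $V(x)$ be the sum of $o_e(x)\,\mathrm{err}_e(x)$ over the worlds of the existing ghosts, and let $V=\sum_xV(x)$.

If $x$ is not the best arm in the instance of $A^a$, its two worlds contribute at least $o_aq_Bp_a+o_ap_Bp_a=o_ap_a$ to $V(x)$. For $x<K$, a ghost with the largest $p_a(x)$ has $o_a(x)=1$. In a tails block this gives $V(x)\ge p_+(x)$ for all $x<K$, which is the first claim.

In a calm round of a heads block, the same observations give $V(x)\ge\max_ap_a(x)$ for $1<x<K$, and $V(K)\ge p_-(K)$. Hence $1-p_-(1)\le V$. Also $V(K)\ge p_B(K)/2$.

For $1<x<K$, let $b(x)$ be the probability that two members of $B$ pull $x$, or that $x\ge N_0$ and one does. The team world of $A^+$ gives
$$V(x)\ge o_+(x)b(x)\ge\big(1-\max_ap_a(x)\big)b(x)\ge b(x)-V(x).$$
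So $b(x)\le2V(x)$. The $N_0-1$ members of $B$ cannot occupy distinct arms in $\{2,\dots,N_0-1\}$. Therefore
$$1-p_B(1)\le p_B(K)+\sum_{1<x<K}b(x)\le2V.$$
Finally, $V\ge V(1)\ge p_B(1)\max_ap_a(1)\ge p_B(1)p_-(1)\ge1-3V$. Thus $V\ge1/4$. ∎

**Lemma 8.** *Fix a block and the state before its coin is tossed. Let $Y=\min(1,\sum w_t)$, with sums taken over the block. With probability at least $\frac12-3K\,\mathbb E_PY$, the coin is heads, $Y<1$, and $\sum w_t^-\ge\ell/(16K)$.*

*Proof.* Suppose an event has conditional probability at most $\lambda w_t$ in each round. Then it occurs in the block with probability at most $(1+\lambda)\mathbb EY$. To see this, separate the case $Y=1$, and sum over the rounds in which the running total of $w_t$ is below 1. The same holds conditionally on the coin.

Let $G$ be the event that $A^+$ pulls $K$ throughout the block, that $\sum q_+(K)\le1$, and that there is no clash.

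Under tails, by Lemma 7, a departure from $K$ or a clash has conditional probability at most $(K+2)w_t$. Also, $\sum q_+(K)>1$ implies $Y>1/K$. With Markov's inequality this gives
$$P(G^c\mid\text{tails})\le(2K+3)\,\mathbb E[Y\mid\text{tails}].$$

To pass to heads, run an isolated copy of $A^+$ through the block. It uses the same $x$, $\xi_A$ and action-sampling variables as $A^+$. It is declared clear exactly when it pulls $K$, $x=K$, and its own $q(K)$ is at most $\delta$. Let $G_0$ be the event that this copy pulls $K$ throughout and has $\sum q(K)\le1$.

The event $G_0$ is independent of the coin. The copy agrees with $A^+$ until the first clash or departure from $K$, so $G=G_0\cap\{\text{no clash}\}$. In particular $P(G_0^c)\le P(G^c\mid\text{tails})$. Under heads, a clash has probability at most $3\,\mathbb E[Y\mid\text{heads}]$. Therefore
$$P(G,\,Y<1\mid\text{heads})\ge1-(2K+3)\,\mathbb E[Y\mid\text{tails}]-4\,\mathbb E[Y\mid\text{heads}]\ge1-6K\,\mathbb EY.$$

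On $G$, at most $1/\delta=\ell/2$ rounds are not calm. If also the coin is heads and $Y<1$, Lemma 7 gives $\sum w_t^-\ge\ell/(8K)-1\ge\ell/(16K)$. ∎

**Conclusion.** Let $Y_i$ be the variable $Y$ of block $i$. Let $I_i$ indicate that the sum of $w_t$ over earlier blocks is less than $R$.

Apply (6) to each of the two minus worlds of block $i$. Stop at the start of the block if $I_i=0$ or the coin is tails. Otherwise stop at the first round in which the block's running total of $w_t$ reaches 1, or at the end of the block. Let $f$ be $1/\ell$ times the sum of $w_{e,t}$ over the rounds of the block before stopping.

The sum of $h_{e,t}^2$ before stopping is at most $4I_iY_i$ in the team world, and is zero in the solo world. With Lemma 8,
$$\frac1{16K}\Big(\frac{P(I_i=1)}2-3K\,\mathbb E_P[I_iY_i]\Big)\le\frac{4U^*}\ell+24\,\mathbb E_P[I_iY_i].$$
Now sum over $i$. Use $P(I_i=1)\ge P(W<R)$ and $\sum_iI_iY_i\le\min(W,R+1)\le2\min(W,R)$. By (8),
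$$\frac{\ell}{32K}\,P(W<R)\le4U^*+50\,\mathbb E_P\min(W,R)\le804\,U^*.$$
Inequality (8) also gives $\frac\ell{96}P(W\ge R)\le16U^*$. Hence $U^*=\Omega(\ell/K)$. ∎

### A.6 Proof of Theorem 4

Let $\delta=(K^N/C_0)^{1/5}$, which we may assume is at most $1/4$. Let $m$ be the least integer with $(1+\sqrt\delta)^{1-m}\le\delta^6$. Then $m=O(\delta^{-1/2}\log(1/\delta))$.

For $b\in\{0,1,2,3\}^K$, instance $b$ has means $(b_x+x/K)/4$. Let $S(b)$ be its optimal set.

**Ghosts.** Join every two vectors $b,b'$ that differ in exactly one coordinate $k$ by a path of *sites* $-m,\dots,m$. The end sites are $b$ and $b'$ themselves, and are shared between paths. Negative sites carry instance $b$, positive sites carry $b'$, and site 0 carries both. Each site has one ghost of each type. The ghosts at site 0 are *denied* arm $k$.

For a ghost $u$ at site $i$ of this path, put
$$\theta_u(x)=\tfrac12\delta^2\quad(x\ne k),\qquad\theta_u(k)=\tfrac12\delta^2(1+\sqrt\delta)^{|i|-m}.$$
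At an end site, this does not depend on the path. Call $u$ *hard* on $x$ if $q_u(x)\le\delta$, and *soft* otherwise. Set
$$s_u(x)=\begin{cases}0&\text{if $u$ is denied $x$},\\ \delta/2&\text{if $u$ is hard on $x$ and not denied},\\ \theta_u(x)/q_u(x)&\text{otherwise}.\end{cases}$$
In all cases $s_u(x)\le\delta/2$ and $s_u(x)q_u(x)\le\delta^2/2$.

**Worlds.** A world consists of ghosts of opposite types at equal or adjacent sites, together with an instance carried by both sites. The number of worlds is $E=O_K(m)$.

For each $x$, name the two ghosts $u,v$ so that $p_u(x)\ge p_v(x)$. If both are hard on $x$, let $o_e(x)=1$. Otherwise $v$ is soft, and we let $o_e(x)=s_u(x)/q_v(x)\le1/2$. Then
$$o_e(x)\ge\delta^2/2 \tag{9}$$
in each of the following cases:

- $x\ne k$;
- both ghosts are at an end site;
- both ghosts are hard on $x$;
- one ghost is hard on $x$ and is not denied it.

**Lemma 9.** *Every world satisfies $h_e^2\le16K\delta\,w_e+2\delta^7$.*

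*Proof.* We bound each $h_e^2(x)$, writing $o=o_e(x)$. Note that $o\,p_up_v\le Kw_e$.

If both ghosts are hard, then $Kw_e\ge1/2$, and (4) gives $h_e^2(x)\le4\delta\le8K\delta w_e$.

Otherwise $s_u=oq_v$, and (4) becomes
$$h_e^2(x)\le2\,\frac{p_v}{q_v}\,|s_vq_v-s_uq_u|.$$
If $u$ is hard and not denied, this is at most $\delta^2p_v/q_v=2\delta op_v\le4K\delta w_e$. In any other case where one of the ghosts is denied $x$, each is either denied or soft at a site $\pm1$. Both products $sq$ are then at most $\delta^8$, so $h_e^2(x)\le2\delta^7$.

It remains to treat two soft ghosts, neither of them denied. Then $o=\theta_u/(q_uq_v)$ and $s_v=o'q_u$, where $o'=\theta_v/(q_uq_v)\le1/2$. If $x\ne k$, then $o=o'$ and $h_e^2(x)=0$. If $x=k$, then $|o-o'|\le\sqrt\delta\,o$, and (5) gives $h_e^2(k)\le2\delta op_v$.

So it suffices to show $op_v\le8Kw_e$. This is immediate if $p_u\ge1/2$ or if $k$ is suboptimal. Otherwise $op_v\le\delta^2$, and with probability at least $1/4$ nobody pulls the optimal arm $k$. On that event, some other arm is pulled twice, or is suboptimal and pulled. By (9), $Kw_e\ge\delta^2/8$. ∎

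**Lemma 10.** *In every state, some world has $w_e\ge\gamma:=\delta^4/(2K^{N+1})$.*

*Proof.* Suppose not. Call an action of a ghost with $r$ members *likely* if it has probability at least $\delta K^{-r}$. In every world, a pair of likely actions then makes no error on any arm satisfying (9).

At an end site $b$, all arms satisfy (9), so every pair of likely actions is an optimal assignment. Hence the ghost of type A has a unique likely arm $a(b)\in S(b)$. Every likely action of the ghost of type B occupies $S(b)\setminus\{a(b)\}$.

We claim that whenever $b,b'$ differ in one coordinate $k$,
$$a(b)=a(b')\qquad\text{or}\qquad S(b)\setminus\{a(b)\}=S(b')\setminus\{a(b')\}. \tag{10}$$
For each ghost on their path, choose a likely *representative* action. It should avoid $k$ if the ghost is soft on $k$, and include $k$ if the ghost is hard on $k$. Such an action exists by the pigeonhole principle.

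In a world avoiding site 0, either both representatives avoid $k$ or (9) holds for $k$. Either way they form an optimal assignment. By induction along the path, the representatives at site $-1$ are $a(b)$ and an action occupying $S(b)\setminus\{a(b)\}$. The same holds at site $1$ for $b'$.

The two ghosts at site 0 are not both hard on $k$, since their representatives would then collide on an arm satisfying (9). If the ghost of type A is soft, compare it with the type B ghosts at sites $\pm1$. Its representative must equal both $a(b)$ and $a(b')$. If the ghost of type B is soft, its representative must likewise occupy both $S(b)\setminus\{a(b)\}$ and $S(b')\setminus\{a(b')\}$. This proves (10).

No function $a(\cdot)$ satisfies (10). Let $S=\{K-N+1,\dots,K\}$ and $c=K-N$. Start from the vector equal to 3 on $S$ and 1 elsewhere, and let $a$ be its value of $a(\cdot)$. Choose $d\in S\setminus\{a\}$. Make the following changes in order; in each row, (10) forces the last column.

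| Change | Optimal set | $a(\cdot)$ |
|---|---|---|
| $b_d\to2$ | $S$ | $a$ |
| $b_a\to0$ | $(S\setminus\{a\})\cup\{c\}$ | $c$ |
| $b_c\to3$ | $(S\setminus\{a\})\cup\{c\}$ | $c$ |
| $b_a\to3$ | $(S\setminus\{d\})\cup\{c\}$ | $c$ |
| $b_c\to1$ | $S$ | $d$ |

The first and last rows describe the same vector, yet $a\ne d$. This is a contradiction. ∎

**Conclusion.** Let $R=1/(192K\delta)$. By Lemma 10,
$$\sum_eW_e\ge\gamma C_0=\frac1{2K\delta}\ge R,$$
and so $\sum_e\min(W_e,R)\ge R$. By Lemma 9, (7) applies with $\kappa=16K\delta$ and $\beta=2\delta^7$. Summing over worlds gives
$$R\le4EU^*+24\,E\,R\,K^N\delta^2 .$$
Since $E=O_K(\delta^{-1/2}\log(1/\delta))$, the last term is at most $R/2$ for large $C_0$. Therefore
$$U^*\ge\frac R{8E}=\Omega_K\Big(\frac{\delta^{-1/2}}{\log(1/\delta)}\Big)=\Omega_K\Big(\frac{C_0^{1/10}}{\log C_0}\Big).\qquad∎$$
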